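# REVERSE SELECTIVE CENTER LOCATION PROBLEMS ON TREES WITH FEW DISTINCT MODIFICATION BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under the sum-type Hamming distance, the reverse selective center location problem on a tree is polynomially solvable if all edges have the same modification bound, and $\mathcal{NP}$-hard if the bounds are arbitrary. This paper studies how the complexity depends on the number $k$ of distinct bounds. For fixed $k$, we solve the objective-bounded model on $n$ vertices in $O(n^k\log n)$ and the budget-constrained model in $O(n^k\log^2 n)$ arithmetic operations. Under the Strong Exponential Time Hypothesis, the exponent $k$ is optimal for every fixed $k\ge3$, even if the ratio of any two bounds is arbitrarily close to one. Under the same assumptions, the optimal exponent for integer bounds of size at most $n^\gamma$, $\gamma>0$, is $1+\min\{\gamma,k-1\}$. The exponent for $k=2$ remains open.

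**Keywords:** Center Location Problems, Reverse Optimization, Hamming Distance, Tree Graphs, Fine-Grained Complexity.

**MSC:** 90C27; 90B80; 68Q17; 68Q25.

## 1. INTRODUCTION

A facility such as a hospital or a fire station can seldom be moved once it has been built, but the network around it can be improved. In a reverse center location problem, edges are shortened in order to reduce the largest distance from a given facility to its customers. The problem is called selective if the customers occupy an arbitrary subset of the vertices. Two variants are common:

a) *Budget-constrained model:* minimize the largest distance subject to a limit on the cost.

b) *Objective-bounded model:* minimize the cost subject to a limit on the largest distance.

In 1994, Berman et al. [6] established the $\mathcal{NP}$-hardness of the reverse center problem on general graphs. In 2000, Zhang et al. [19] gave an $O(n^2\log n)$ time method for trees with linear costs. Under the sum-type Hamming distance, each modified edge incurs a fixed charge instead, and the problem on general graphs is hard to approximate [18]. In 2017, Etemad and Alizadeh [8] proved that both selective models are $\mathcal{NP}$-hard on trees under this distance. They singled out the case of a uniform modification bound as tractable. This suggests asking what each additional value of the bound costs in running time. The question arises whenever a few upgrading technologies are available, each saving a fixed amount of travel time. Parameters of this kind were proposed by Fellows et al. [9].

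The closest earlier results concern the scheduling problem $1\,||\sum w_jU_j$. It is a special case of the objective-bounded model on caterpillars, with processing times acting as bounds. For $k$ distinct processing times, Hermelin et al. [11] obtained an $O(n^{k+1}\log n)$ time algorithm. They also proved fixed-parameter tractability when the number of distinct weights is a second parameter. Heeger and Hermelin [10] showed W[1]-hardness in $k$ and excluded the running time $n^{o(k/\log k)}$ under the Exponential Time Hypothesis (ETH). This does not determine the exponent for any particular $k$. Pseudo-polynomial bounds are surveyed and improved in [13]. In particular, Abboud et al. [2] excluded the time $\tilde O(n+p_{\max}n^{1-\varepsilon})$, with no limit on $k$, under a quantified version of the Strong Exponential Time Hypothesis (SETH). For bicriteria paths with few distinct lengths, the same authors located the exponent under SETH up to an additive constant [1].

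In this paper, we determine the exponent on trees exactly for every fixed $k\ge3$, assuming SETH. Our algorithms have exponent $k$, one less than the known bound for the scheduling special case. The matching lower bound holds even if the largest modification bound is at most $1+\varepsilon$ times the smallest. Thus nearly uniform bounds are as hard as arbitrary ones. The results remain tight for small integer bounds. For example, three integer bounds of size at most $n$ already force essentially quadratic time. Moreover, both models are W[2]-hard when the numbers of distinct bounds and of distinct costs are both parameters, in contrast with [11].

Section 2 formulates the models. Section 3 develops the algorithms, and Section 4 proves the lower bounds. Section 5 contains concluding remarks.

## 2. PROBLEM DEFINITION AND PRELIMINARIES

Let $T$ be a tree with $n$ vertices, rooted at the facility $s$, and let $\mathcal V_c$ be the set of customers. Each edge $e$ has a length $\ell(e)$, a modification bound $0<u(e)\le\ell(e)$ and a cost $c(e)\ge0$. Paying $c(e)$ allows us to shorten $e$ by any amount up to $u(e)$. Neither partial reductions nor augmentations are useful, so a solution is a set $S$ of fully reduced edges. Its cost is $c(S)=\sum_{e\in S}c(e)$, and its radius is

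$$\max_{z\in\mathcal V_c}\big\{d_\ell(s,z)-u(S\cap P(s,z))\big\},$$

where $P(s,z)$ is the edge set of the path from $s$ to $z$ and $d_\ell(s,z)$ is its length. As in [8], the model $\mathrm{RSCP_{b-c}}$ minimizes the radius subject to $c(S)\le\mathcal B$. The model $\mathrm{RSCP_{o-b}}$ minimizes $c(S)$ subject to the radius being at most $\lambda$.

The distinct bounds are denoted by $\rho_1<\dots<\rho_k=U$. An edge with bound $\rho_j$ has *type* $j$, and $n_j$ is the number of such edges. Comparisons and arithmetic operations, including rounding, take unit time. The instances in our SETH lower bound contain only numbers with $O(\log n)$ bits, so the upper and lower bounds are comparable.

After passing to the critical subtree of [8], we may assume that every leaf is a customer. Here $s$ is not counted as a leaf. Since modified lengths are nonnegative, only the leaves matter. With the *demands* $r(z)=d_\ell(s,z)-\lambda$, the $\mathrm{RSCP_{o-b}}$ model becomes

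$$\text{minimize } c(S)\quad\text{subject to}\quad u(S\cap P(s,z))\ge r(z)\ \text{ for all leaves } z. \tag{1}$$

Conversely, let arbitrary demands $r(z)\ge0$ be given. Set $\lambda=nU$. Give the edge ending in a leaf $z$ of depth $h$ the length $\lambda+r(z)-(h-1)U$, and give all other edges the length $U$. All lengths are at least $U$, and we obtain

**Lemma 2.1.** *Every instance of (1) with nonnegative demands is an instance of the* $\mathrm{RSCP_{o-b}}$ *model with the same tree, bounds and costs.*

Let $T_v$ be the subtree rooted at $v$, and let $h(v)$ be its height in edges. Let $F_v(x)$ be the least cost of meeting all demands in $T_v$ if the path $P(s,v)$ has already been shortened by $x$. For a leaf $z$, we have $F_z(x)=0$ if $x\ge r(z)$ and $F_z(x)=\infty$ otherwise. For any other vertex,

$$F_v(x)=\sum_{v'\text{ child of }v}\min\big\{F_{v'}(x),\ c(vv')+F_{v'}(x+u(vv'))\big\}. \tag{2}$$

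The optimal value of (1) is $F_s(0)$. For fixed $k$, direct evaluation of (2) takes $O(n^{k+1})$ time.

**Remark 2.2.** We build on (2) because the successive minimum cut algorithms of [8] for $k=1$ can miss the optimum. Take edges $sv$, $vz_1$, $vz_2$ with lengths $2,3,2$, costs $3,2,2$ and common bound $2$, and let $z_1,z_2$ be the customers. For $\lambda=3$, Algorithm 2 of [8] pays for $vz_1$ and then for $vz_2$, at total cost $4$. Reducing $sv$ alone is feasible and costs $3$. Likewise, for $\mathcal B=3$, Algorithm 1 of [8] stops at radius $4$ instead of $3$.

We need the following consequence of the matrix searching algorithm of Aggarwal et al. [3]. Its use for knapsack items of equal size goes back to Kellerer and Pferschy [15] and Axiotis and Tzamos [5].

**Lemma 2.3** ([3, 5]). *Let $f_0,\dots,f_{p-1}\in\mathbb R\cup\{\infty\}$, and let $C_0,\dots,C_q$ be a stored real sequence with nondecreasing differences. Then the values*

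$$\min\{C_t+f_{i+t}:\ 0\le t\le\min(q,p-1-i)\},\qquad i=0,\dots,p-1,$$

*and their minimizers can be computed in $O(p)$ time.*

## 3. ALGORITHMS FOR THE MODELS WITH $k$ DISTINCT BOUNDS

The function $F_v$ is nontrivial only on an interval of length $h(v)U$. To the right of this interval it vanishes, and to the left it is infinite. We exploit this by processing long stretches of a path at once, with recursion only near the largest demand in the stretch. A similar separation of interior and boundary is used in fast stencil computations [4].

### 3.1. States and operators

Define the set of *states*

$$\Sigma=\{\sigma\in\mathbb Z^k:\ 0\le\sigma_j\le n_j\text{ for all }j<k\}.$$

The *value* of $\sigma$ is $\mathrm{val}(\sigma)=\sum_j\sigma_j\rho_j$, and its *level* is $\lfloor\mathrm{val}(\sigma)/U\rfloor$. Its *$j$-successor* $\sigma^{(j)}$ arises by adding one to $\sigma_j$. Every function on $\Sigma$ is taken to be $\infty$ at successors outside $\Sigma$. Since $\sigma_k$ is unrestricted, each level contains exactly $\prod_{j<k}(n_j+1)$ states.

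If the bounds are integers, we may instead take $\Sigma=\mathbb Z$, $\mathrm{val}(\sigma)=\sigma$ and $\sigma^{(j)}=\sigma+\rho_j$. Each level then contains $U$ states. We use whichever available choice has fewer states per level, and call this number $W$. Thus

$$W\le n^{k-1},\qquad\text{and also } W\le U\text{ for integer bounds.} \tag{3}$$

In both cases, passing to a successor raises the level by zero or one. All levels are translates of each other, so a table of size $O(kW)$ provides values and successors in constant time.

**Definition 3.1.** *A function $g:\Sigma\to[0,\infty]$ has threshold $R\in\mathbb Z$ and integer width $w\ge1$ if $g=0$ on all levels $\ge R$ and $g=\infty$ on all levels $<R-w$.*

Such a function is stored by its $wW$ remaining values. We use two kinds of operators on functions $f:\Sigma\to[0,\infty]$.

- An edge $e$ of type $j$ defines the *edge operator* $(E_ef)(\sigma)=\min\{f(\sigma),\,c(e)+f(\sigma^{(j)})\}$. Its *weight* is $1$.
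- A stored function $g$ defines the *addition* $f\mapsto f+g$. Its threshold is that of $g$, and its weight is the width of $g$.

For a sequence $I=(O_1,\dots,O_p)$ of operators, write $If=O_1(\cdots(O_pf))$. Let $w(I)$ be the total weight of $I$, and let $I^0$ be its subsequence of edge operators.

**Lemma 3.2.** *Let $w=w(I)$. The values of $If$ on the levels $[\alpha,\beta)$ depend on $f$ only through its values on the levels $[\alpha,\beta+w)$. If $I$ contains an addition and $R$ is the largest threshold in $I$, then $If=I^0f$ on the levels $\ge R$, and $If=\infty$ on the levels $<R-w$.*

*Proof.* The number $(If)(\sigma)$ is the least cost of a walk that starts in $\sigma$ and passes through $O_1,\dots,O_p$. At an edge operator, the walk either stays, or pays $c(e)$ and moves to the successor. At an addition, it pays the current value of $g$. At the end, it pays the current value of $f$.

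The level never decreases, and it grows by at most one per edge operator. This proves the first claim. A walk starting on a level $\ge R$ pays nothing at additions, which proves the second claim. Finally, consider an addition with threshold $R$ and weight $w'$. A walk starting below level $R-w$ reaches it after at most $w-w'$ moves. It is then below level $R-w'$ and pays $\infty$. □

**Lemma 3.3.** *If the edges of each type in $I$ are sorted by cost, then $I^0f$ can be computed on the levels $[\alpha,\beta)$ in $O(kW(\beta-\alpha+w(I)))$ time.*

*Proof.* Edge operators commute, so we apply them type by type. Those of type $j$ together map $f$ to $\sigma\mapsto\min_t\{C_t+f(\sigma^{[t]})\}$. Here $\sigma^{[t]}$ is the $t$-th iterated $j$-successor of $\sigma$, and $C_t$ is the sum of the $t$ smallest costs of type $j$ in $I$. The sequence $C_t$ has nondecreasing differences.

By Lemma 3.2, we may replace $f$ by $\infty$ on the levels $\ge\beta+w(I)$. The states on the levels $[\alpha,\beta+w(I))$ split into disjoint chains of $j$-successors. Lemma 2.3 handles each chain in time linear in its length. □

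These lemmas lead to the following procedure.

**Procedure Eval$(I,f,\alpha,\beta)$** (given $f$ on the levels $[\alpha,\beta+w(I))$, returns $If$ on the levels $[\alpha,\beta)$)

*Step 1.* Compute $I^0f$ on $[\alpha,\beta)$ by Lemma 3.3. If $I$ contains no addition, return this function.

*Step 2.* Let $w=w(I)$, and let $R$ be the largest threshold in $I$. Keep the computed values on the levels $\ge R$, and assign $\infty$ on the levels $<R-w$. Set $\alpha'=\max\{\alpha,R-w\}$ and $\beta'=\min\{\beta,R\}$. If $\alpha'\ge\beta'$, return.

*Step 3.* Split $I=(I_1,O,I_2)$ so that $w(I_1),w(I_2)\le w/2$. Compute

$$f_2=\mathrm{Eval}\big(I_2,f,\alpha',\beta'+w(I_1)+w(O)\big).$$

*Step 4.* Compute $f_1=Of_2$ directly on $[\alpha',\beta'+w(I_1))$. Fill in the levels $[\alpha',\beta')$ with $\mathrm{Eval}(I_1,f_1,\alpha',\beta')$ and return.

Correctness follows from Lemma 3.2 by induction on $w(I)$.

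For the running time, we sort the edges once and split the sorted lists in linear time at each call. Apart from recursion, a call takes $O(kW(\beta-\alpha+w))$ time. Since $\beta'-\alpha'\le w$, each of its two subcalls is asked for at most $2w$ levels. Their nonrecursive work is therefore $O(kWw)$, and we charge it to the parent call. The weights at any one depth of the recursion sum to at most $w(I)$, and the depth is $O(\log(2w(I)))$. Hence the total time is

$$O\big(kW(\beta-\alpha+w(I)\log(2w(I)))\big). \tag{4}$$

### 3.2. The objective-bounded model

Define $\Phi_z(\sigma)=F_z(\mathrm{val}(\sigma))$ for leaves $z$. For other vertices, define $\Phi_v=\sum_{v'}E_{vv'}\Phi_{v'}$, where $v'$ runs over the children of $v$. This is recursion (2), except that leaving $\Sigma$ is forbidden. No solution leaves $\Sigma$ when started at $s$ in the state $0$. Hence $\Phi_s(0)=F_s(0)$.

Let $r_v$ be the largest demand in $T_v$, and set $R_v=\lceil r_v/U\rceil$. On the levels $\ge R_v$, the empty set meets all demands in $T_v$. On the levels $<R_v-h(v)-1$, we have

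$$\mathrm{val}(\sigma)+h(v)U<(R_v-1)U<r_v,$$

so no edge set meets them. Thus $\Phi_v$ has threshold $R_v$ and width $h(v)+1$. Consequently, $E_e\Phi_v$ has threshold $R_v$ and width $h(v)+2$ for any edge $e$.

**Algorithm 1** (solves the $\mathrm{RSCP_{o-b}}$ model)

**Begin**

*Step 1.* Link every non-leaf vertex to one child of maximum height. This partitions the vertices into paths ending in leaves. Perform Steps 2 and 3 for each path $v_0,\dots,v_h$, in nonincreasing order of the depth of $v_0$.

*Step 2.* Form a sequence $I$ as follows. For $t=0,\dots,h-1$, append the addition of $E_{v_tv'}\Phi_{v'}$ for every child $v'\ne v_{t+1}$ of $v_t$, and then append $E_{v_tv_{t+1}}$. Finally, append the addition of $\Phi_{v_h}$.

*Step 3.* Store $\Phi_{v_0}=\mathrm{Eval}(I,0,R_{v_0}-h-1,R_{v_0})$, where $0$ is the zero function.

*Step 4.* Return $\Phi_s(0)$. The value $\infty$ indicates infeasibility.

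**End**

Each child $v'$ used in Step 2 is the top vertex of a path processed earlier. By the recursion for $\Phi$, applying $I$ to the zero function gives $\Phi_{v_0}$. Since $h=h(v_0)$, Step 3 computes all its nontrivial values. Hence the algorithm is correct.

A path with $h+1$ vertices contributes the weight $h+1$ to its own sequence and $h+2$ to at most one other sequence. All sequences together therefore have weight at most $3n$. By (4), the running time is $O(knW\log n)$.

To recover an optimal edge set, we store all minimizers. A finite value returned by Eval comes either from its Step 1, which specifies how many cheapest edges of each type are used, or from its Steps 3 and 4. In the latter case, we trace $I_1$, $O$ and $I_2$ in turn. This yields the chosen edges and the states along a path. We then continue in the attached subtrees, choosing no edge in a subtree entered at or above its threshold. Each call is visited at most once. We have proved

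**Theorem 3.4.** *The* $\mathrm{RSCP_{o-b}}$ *model on trees under the sum-type Hamming distance with $k$ distinct bounds can be solved in $O(knW\log n)$ time, where $W$ satisfies (3). For fixed $k$, this is $O(n^k\log n)$, and also $O(nU\log n)$ if the bounds are integers.*

### 3.3. The budget-constrained model

The optimal radius has the form $d_\ell(s,z)-\mathrm{val}(\sigma)$, where $z$ is a leaf and $\sigma$ is a state on a level in $[0,n)$. It is the least such candidate $\lambda$ for which Algorithm 1 returns a cost of at most $\mathcal B$, and this condition is monotone in $\lambda$.

The candidates form a multiset $X+Y$ with $|X|,|Y|\le nW$. An element of prescribed rank in such a multiset can be selected in $O(nW\log(nW))$ time [14]. Binary search on the rank needs $O(\log(nW))=O(k\log n)$ selections and runs of Algorithm 1. This gives

**Theorem 3.5.** *The* $\mathrm{RSCP_{b-c}}$ *model on trees under the sum-type Hamming distance with $k$ distinct bounds can be solved in $O(k^2nW\log^2n)$ time. For fixed $k$, this is $O(n^k\log^2n)$, and also $O(nU\log^2n)$ if the bounds are integers.*

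## 4. LOWER BOUNDS FOR THE MODELS WITH $k$ DISTINCT BOUNDS

We encode a search over $k$ lists of vectors in a tree with only $k$ bounds. The choice is stored in the residues of one integer, a device going back to Stockmeyer and Meyer [17]. As in [10], many costs are proportional to the corresponding sizes. The difficulty is that the exponent $k$ leaves no spare bound for auxiliary purposes. The first bound will therefore both select a vector and act as a pointer to one of the lists.

Let $k\ge3$, $N\ge k$ and $M,D\ge1$. Consider lists of vectors in $\{0,1\}^D$,

$$A_1=(a_{1,0},\dots,a_{1,M}),\qquad A_j=(a_{j,0},\dots,a_{j,N-1})\quad(j=2,\dots,k),$$

where $a_{1,M}$ is the zero vector. An index tuple $(t_1,\dots,t_k)$ is *orthogonal* if for every coordinate $i$ there is a $j$ with $a_{j,t_j}[i]=0$. Let $\tau$ be the least value of $t_1$ in an orthogonal tuple. Note that $\tau\le M$.

### 4.1. The modification bounds

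Set $L=kDM$, $G=kL+1$ and

$$q_j=k!\,(N+k-j)+1\qquad(j=2,\dots,k).$$

The numbers $q_j$ exceed $N$. They are pairwise coprime, because a prime dividing the difference of two of them divides $k!$ and hence divides neither. With $Z=Gq_2\cdots q_k$, define

$$\rho_j=Z/q_j\quad(j=2,\dots,k),\qquad\rho_1=\rho_2-L,\qquad p=\max\{G,q_2\}.$$

Then $\rho_1<\dots<\rho_k=U$. We have $\rho_k/\rho_2\le1+(k-2)/N$ and $\rho_2\ge Gq_3\ge kLN$. It follows that

$$U/\rho_1\le1+k/N\le2. \tag{5}$$

For $j=1,\dots,k$, let $J_j=\{2,\dots,k\}\setminus\{j\}$. This set is nonempty because $k\ge3$. Let $m_j$ be the greatest common divisor of the bounds $\rho_l$, $l\in J_j$. Then $m_j\le U$, and

$$m_1=G,\qquad m_j=Gq_j\quad(j\ge2).$$

**Lemma 4.1.**

*(i) Every multiple $y\ge kZ$ of $m_j$ is a nonnegative integer combination of the bounds $\rho_l$, $l\in J_j$.*

*(ii) Every integer is congruent modulo $Z$ to a sum $\sum_{l=1}^k\beta_l\rho_l$ with integers $0\le\beta_l<p$.*

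*(iii) Let $b,b'\in\{0,\dots,k-1\}$ and $t,t'\in\{0,\dots,L-1\}$. If $b\rho_1+t\equiv b'\rho_1+t'\pmod G$, then $b=b'$ and $t=t'$.*

*Proof.* Any multiple $y$ of $m_j$ is an integer combination of the $\rho_l$, $l\in J_j$. Since $q_l\rho_l=Z$, it is congruent modulo $Z$ to such a combination with coefficients $0\le\beta_l<q_l$. This combination is less than $kZ$. If $y\ge kZ$, the deficit is a positive multiple of $Z$, which can be absorbed by any one coefficient. This proves (i).

Next, $\rho_1\equiv-L\pmod G$, so $\rho_1$ is invertible modulo $G$. Given an integer $x$, choose $0\le\beta_1<G$ such that $G$ divides $x-\beta_1\rho_1$. The congruence above, with $j=1$, now gives (ii).

In (iii), the integer $(t-t')-(b-b')L$ is divisible by $G$ and has absolute value less than $kL<G$. Hence it is zero, and $|t-t'|<L$ gives the claim. □

### 4.2. A subtree that tests residues

Let $Y$ be a nonempty union of residue classes modulo $m=m_j$. For an integer $x$, define

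$$\delta_Y(x)=x-\max\{y\in Y:\ y\le x\}.$$

This function has period $m$, takes values in $[0,m)$, and vanishes exactly on $Y$. Let $y_0$ be the least element of $Y$ with $y_0\ge3kpU$. Let $y_0<y_1<\dots<y_h$ be the elements of $Y$ in $[y_0,y_0+m)$.

The *tester* $\Gamma(j,Y)$ starts with a path containing $8kp$ edges of each type in $J_j$. The cost of each of these edges equals its bound. At the far end of the path, we attach leaves $z_0,\dots,z_h$ with demands $y_0,\dots,y_h$ by edges of bound $U$. The edge to $z_0$ costs $2U$. For $t\ge1$, the edge to $z_t$ costs $y_t-y_{t-1}$.

**Lemma 4.2.** *For every integer $0\le x\le2kpU$, the cost function at the root of $\Gamma(j,Y)$ satisfies*

$$F(x)=y_h-x+\delta_Y(x).$$

*Proof.* Suppose that the edges chosen on the path raise the total reduction from $x$ to $y$. They cost $y-x$, and $y\equiv x\pmod m$. The edge to every leaf with demand greater than $y$ must also be chosen.

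If $y\ge y_0$, these edges suffice, since $y_h-y_0<m\le U$. They cost $y_h-y_t$, where $y_t$ is the largest demand not exceeding $y$. The total cost is $y_h-x+(y-y_t)$. Here $y-y_t\ge\delta_Y(y)=\delta_Y(x)$, with equality if $y<y_0+m$.

If $y<y_0$, feasibility requires $y\ge y_0-U$. The total cost is then

$$(y-x)+2U+(y_h-y_0)\ge y_h-x+U>y_h-x+\delta_Y(x).$$

It remains to reach the number $y\in[y_0,y_0+m)$ with $y\equiv x\pmod m$. Since $Z=q_kU\le pU$ and $y<3kpU+2m$, we have $kZ\le y-x\le4kpU$. By Lemma 4.1(i), $y-x$ is a nonnegative integer combination of the bounds on the path. By (5), each coefficient is at most $8kp$, so the path has enough edges. □

A tester of *multiplier* $L$ is obtained by multiplying all its costs by $L$. The original tester has multiplier $1$.

### 4.3. Construction of the tree

Let $b\in\{0,\dots,k-1\}$, and let $t$ be an index of the list $A_j$. Call $(b,t)$ *admissible for* $(i,j)$ if $b\ne j-1$ or $a_{j,t}[i]=0$. Thus $b$ points to the list that must supply a zero in coordinate $i$. Define

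$$\begin{aligned}
Y_0&=\{0,\dots,M\}+G\mathbb Z,\\
Y_{i,1}&=\{b\rho_1+t:\ (b,t)\text{ admissible for }(i,1)\}+G\mathbb Z,\\
Y_{i,j}&=\{b\rho_1+Gt:\ (b,t)\text{ admissible for }(i,j)\}+Gq_j\mathbb Z\qquad(j\ge2).
\end{aligned}$$

All these sets are nonempty. Put $\omega=L+k-1$. The tree consists of three parts.

1. A *trunk* leads from $s$ to a vertex $v_0$. It has $p$ edges of each of the $k$ types, with costs $c(e)=(L+D\omega)u(e)$. The tester $\Gamma(1,Y_0)$ of multiplier $L$ is rooted at $v_0$.
2. For each coordinate $i=1,\dots,D$, a *pointer path* leads from $v_0$ to a new vertex $v_i$. It has $k-1$ edges of type $1$, each of cost $\omega\rho_1$.
3. At each $v_i$, $i\ge1$, we root the tester $\Gamma(1,Y_{i,1})$ of multiplier $L$ and the testers $\Gamma(j,Y_{i,j})$, $j=2,\dots,k$, of multiplier $1$.

Let $C_0$ be the sum, over all testers, of the multiplier times the largest demand.

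**Lemma 4.3.** *The tree has $O(k^3Dp)$ vertices, and the optimal value of (1) on it is $C_0+(k-1)D\tau$.*

*Proof.* There are $kD+1$ testers, each with $O(k^2p)$ vertices. This gives the size bound.

Suppose that the trunk is shortened by $x$ and that $b_i$ edges are chosen on the $i$-th pointer path. Then $x+b_i\rho_1\le2kpU$, so Lemma 4.2 applies to all testers. The cost per unit of reduction on a trunk or pointer edge equals the sum of the multipliers of the testers below it. Hence the linear terms cancel, and the cheapest solution with these choices costs $C_0+\Delta$, where

$$\Delta=L\,\delta_{Y_0}(x)+\sum_{i=1}^D\Big(L\,\delta_{Y_{i,1}}(x+b_i\rho_1)+\sum_{j=2}^k\delta_{Y_{i,j}}(x+b_i\rho_1)\Big). \tag{6}$$

Take an orthogonal tuple with $t_1=\tau$. By the Chinese remainder theorem, there is an integer $y$ with $y\equiv t_j\pmod{q_j}$ for all $j\ge2$. By Lemma 4.1(ii), the trunk can be shortened by some $x\equiv t_1+Gy\pmod Z$. For each $i$, choose $b_i=j-1$ for some $j$ with $a_{j,t_j}[i]=0$. Then $(b_i,t_j)$ is admissible for $(i,j)$ for every $j$. Therefore

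$$x\in Y_0,\qquad x+b_i\rho_1\in Y_{i,1},\qquad x+b_i\rho_1-t_1\in Y_{i,j}\quad(j\ge2).$$

It follows that $\Delta\le(k-1)D\tau<L$.

Conversely, consider any choice with $\Delta<L$. The terms of (6) with factor $L$ must vanish. In particular, $x=t_1+Gy$ for integers $y$ and $0\le t_1\le M<L$. For $j\ge2$, let $t_j$ be the residue of $y$ in $\{0,\dots,q_j-1\}$. These numbers do not depend on the coordinate.

Fix a coordinate $i$. Since $x+b_i\rho_1\in Y_{i,1}$, Lemma 4.1(iii) shows that $(b_i,t_1)$ is admissible for $(i,1)$. For $j\ge2$, let $\delta=\delta_{Y_{i,j}}(x+b_i\rho_1)$, so that $\delta<L$. There is a pair $(b,t)$, admissible for $(i,j)$, with

$$t_1+Gy+b_i\rho_1-\delta\equiv b\rho_1+Gt\pmod{Gq_j}.$$

Reducing modulo $G$ and applying Lemma 4.1(iii) gives $b=b_i$ and $\delta=t_1$. The congruence then yields $y\equiv t\pmod{q_j}$, so $t=t_j$. Thus $t_j$ is an index of $A_j$, and $(b_i,t_j)$ is admissible for $(i,j)$.

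Taking $j=b_i+1$, we get $a_{j,t_j}[i]=0$. Since $i$ was arbitrary, $(t_1,\dots,t_k)$ is orthogonal. Consequently, $\Delta=(k-1)Dt_1\ge(k-1)D\tau$. □

### 4.4. The hardness results

SETH [12] states that there is no $\eta>0$ such that, for every fixed clause width, satisfiability of CNF formulas with $\nu$ variables can be decided in $O(2^{(1-\eta)\nu})$ time. We use the standard splitting of the variables into groups, as in Pătraşcu and Williams [16].

**Theorem 4.4.** *Assume SETH, and fix $k\ge3$, $0<\gamma\le k-1$ and $\varepsilon>0$. Neither the* $\mathrm{RSCP_{o-b}}$ *nor the* $\mathrm{RSCP_{b-c}}$ *model under the sum-type Hamming distance can be solved in $O(n^{1+\gamma-\varepsilon})$ time on trees with at most $k$ distinct bounds, all of them integers not exceeding $n^\gamma$. This holds even if all data are integers polynomially bounded in $n$ and the ratio of any two bounds is at most $1+\varepsilon$. In particular, neither model can be solved in $O(n^{k-\varepsilon})$ time with at most $k$ distinct bounds.*

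*Proof.* By decreasing $\varepsilon$ and then $\gamma$ slightly, we may assume that $\varepsilon<\gamma$ and that $\gamma$ is rational. Choose

$$(\kappa,\theta_0,\theta_1,\theta)=\begin{cases}(3,\ 1-\gamma,\ 0,\ \gamma)&\text{if }\gamma\le1,\\(\lceil\gamma\rceil+1,\ 0,\ \gamma+1-\lceil\gamma\rceil,\ 1)&\text{if }\gamma>1.\end{cases}$$

In both cases,

$$3\le\kappa\le k,\qquad\theta_1\le\theta,\qquad\theta_0+\theta=1,\qquad\theta_1+(\kappa-2)\theta=\gamma.$$

Take a formula of fixed clause width with $\nu$ variables and $D=\nu^{O(1)}$ clauses, and set $\mu=\nu/(1+\gamma)$. Split the variables into groups $0,1,\dots,\kappa$. Group $1$ has $\lfloor\theta_1\mu\rfloor$ variables, and each of the groups $2,\dots,\kappa$ has $\lfloor\theta\mu\rfloor$. Group $0$ contains the remaining $\theta_0\mu+O(1)$ variables.

For each assignment $\xi$ of group $0$, form lists $A_1,\dots,A_\kappa$. The list $A_j$ contains one vector for each assignment of group $j$. Its $i$-th coordinate is zero exactly if this assignment or $\xi$ satisfies clause $i$. Append the zero vector to $A_1$. Then

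$$M=2^{\lfloor\theta_1\mu\rfloor}\le N=2^{\lfloor\theta\mu\rfloor},$$

and $\tau(\xi)<M$ if and only if $\xi$ extends to a satisfying assignment. For large $\nu$, we have $N\ge\kappa$ and $\kappa/N\le\varepsilon$.

Build the tree of Subsection 4.3 for each $\xi$, with $\kappa$ in place of $k$, and identify the roots. All these trees use the same $\kappa$ bounds, whose ratio is at most $1+\varepsilon$ by (5). Their optimal costs add up. By Lemma 4.3, the formula is satisfiable if and only if the optimal cost is at most

$$\mathcal B=\sum_\xi\big(C_0(\xi)+(\kappa-1)DM\big)-1.$$

Since $p=O(DN)$, the combined tree has $O(D^22^\mu)$ vertices. Moreover,

$$U=O(DMN^{\kappa-2})=O(D\,2^{\gamma\mu}).$$

Attach leaves of demand zero to $s$, by edges of bound $U$ and cost $L$, until $n^\gamma\ge U$. Then $n\le2^\mu\nu^{O(1)}$. Since $D,L,p\le n$, all data are polynomially bounded in $n$. Lemma 2.1 supplies the lengths and $\lambda$. The construction takes $2^\mu\nu^{O(1)}$ time.

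An algorithm for either model decides whether radius $\lambda$ is attainable at cost at most $\mathcal B$. If it runs in $O(n^{1+\gamma-\varepsilon})$ time, it decides satisfiability in $2^{(1-\varepsilon/(1+\gamma))\nu}\nu^{O(1)}$ time. The saving in the exponent does not depend on the clause width, which contradicts SETH. □

Together with Theorems 3.4 and 3.5, this gives

**Corollary 4.5.** *Assume SETH and fix $k\ge3$. For either model on trees under the sum-type Hamming distance with at most $k$ distinct bounds, the infimum of the achievable exponents of $n$ is $k$. If the bounds are also integers not exceeding $n^\gamma$, for fixed $\gamma>0$, the infimum is $1+\min\{\gamma,k-1\}$.*

The construction also shows that few distinct costs do not make the models fixed-parameter tractable.

**Theorem 4.6.** *The decision versions of both models on trees under the sum-type Hamming distance are W[2]-hard with respect to $K$, the number of distinct bounds plus the number of distinct costs. Under ETH, they cannot be solved in $f(K)\,|I|^{o(K)}$ time for any computable $f$, where $|I|$ is the input length.*

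*Proof.* A leaf edge can be replaced by several leaf edges with the same parent, bound and demand, whose costs sum to the original cost. This changes no cost function at the parent.

In testers of multiplier $L$, split the edges to $z_1,\dots,z_h$ into edges of cost $L$. In testers of multiplier $1$, every demand is congruent modulo $G$ to one of $0,-L,\dots,-(k-1)L$. Consecutive integers of this form differ by $L$ or $L+1$. The edges to $z_1,\dots,z_h$ can therefore be split into edges with these two costs. Each tester now has $O(kp)$ leaves, so Lemma 4.3 remains valid. The only costs are

$$L,\quad L+1,\quad 2U,\quad 2UL,\quad \omega\rho_1,\quad \rho_l,\ L\rho_l\ \ (l\ge2),\quad (L+D\omega)\rho_l\ \ (l\ge1).$$

Hence $K\le4k+3$.

Deciding whether a graph with $N$ vertices has a dominating set of size at most $k$ is W[2]-hard in $k$. Under ETH, it admits no $f(k)N^{o(k)}$ time algorithm [7]. We may assume $3\le k\le N$. Set $D=M=N$. Let each list contain, for every vertex, the vector whose zeros mark its closed neighborhood, and append the zero vector to $A_1$. Then $\tau<M$ exactly if the dominating set exists. The tree has $g(k)N^{O(1)}$ vertices for a computable $g$, and its numbers have $O(k\log n)$ bits. Both claims follow from Lemmas 2.1 and 4.3. □

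### 4.5. The case of two bounds

Our construction needs $k\ge3$. The following inequality shows that two bounds impose a restriction on all cost functions.

**Proposition 4.7.** *If $k=2$, then for every vertex $v$ and every real $x$,*

$$F_v(x)+F_v(x+\rho_1+\rho_2)\ge F_v(x+\rho_1)+F_v(x+\rho_2).$$

*Proof.* The inequality holds at leaves and is preserved by sums. By (2) and symmetry, it suffices to show that it passes from a nonincreasing function $F$ to $F'(x)=\min_{t\in\{0,1\}}\{tc+F(x+t\rho_1)\}$.

Assume $F'(x)<\infty$, and let $t$ and $t'$ be minimizers at $x$ and $x+\rho_1+\rho_2$, respectively. Where $F$ is finite, the difference $F(y)-F(y+\rho_2)$ does not increase when $y$ grows by $\rho_1$. Since $t\le1+t'$, we get

$$F(x+t\rho_1)+F(x+(1+t')\rho_1+\rho_2)\ge F(x+t\rho_1+\rho_2)+F(x+(1+t')\rho_1).$$

After adding $(t+t')c$, the left side equals $F'(x)+F'(x+\rho_1+\rho_2)$. The right side is at least $F'(x+\rho_2)+F'(x+\rho_1)$. □

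Thus, with two bounds, the cost of a subtree is supermodular in the numbers of edges of the two types chosen above it. A penalty charged exactly when two arbitrary conditions on these numbers both fail is in general not supermodular. This rules out a direct analogue of the branches in Subsection 4.3. It does not by itself give a faster algorithm.

## 5. CONCLUSION

We studied both reverse selective center location models on trees under the sum-type Hamming distance with $k$ distinct modification bounds. For fixed $k$, they can be solved in $O(n^k\log n)$ and $O(n^k\log^2n)$ time. Under SETH, the exponent is optimal for every $k\ge3$, even for nearly equal bounds. For these $k$, we also determined the exponent when the bounds are integers not exceeding a fixed positive power of $n$.

For $k=1$, the running times are optimal up to logarithmic factors. For $k=2$, we have neither a truly subquadratic algorithm nor a matching lower bound, and Proposition 4.7 may help in finding the former. It would also be interesting to know whether the exponent $k$ is already necessary on caterpillars, since our construction relies on long side branches.
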